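# Stochastic generalized gradient method without the Sard condition: step sizes driven by sampled values, and generic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ermoliev and Norkin proved that the projected stochastic generalized gradient method converges to the stationary set if the stationary values contain no interval. We keep their iteration and their setting: a generalized differentiable objective, a compact regular feasible set, and bounded unbiased gradient estimates. We dispense with the interval condition in two ways.

First, suppose each iteration also supplies an unbiased sample of the objective with bounded second moment. Then one explicit step-size rule, the same for all problems, almost surely makes the values converge and all cluster points stationary.

Second, suppose a Baire-generic $C^1$ function is added to the objective. Then, with the classical prescribed steps, the whole sequence converges almost surely to one stationary point of the perturbed problem.

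A counterexample shows that no classical prescribed step sequence gives stationary cluster points on all problems.

**Key words:** stochastic gradient method, generalized differentiable function, Sard condition, adaptive step size, generic convergence.

## 1 Introduction

We study the problem

$$\text{minimize }[F(x)=\mathbf E f(x,\theta)] \tag{1}$$

subject to

$$x\in X=\{x\in\mathbb R^n \mid \psi(x)\le 0\}, \tag{2}$$

where $\theta$ is random and $F,\psi$ are generalized differentiable in the sense of Norkin [17]. Neither function need be convex or smooth. Let $X^*$ be the stationary set and $F^*=F(X^*)$.

Ermoliev and Norkin [9, Theorem 5.1] analyzed a projected stochastic gradient method for (1), (2) with prescribed steps satisfying

$$\sum_k\rho_k=\infty,\qquad \sum_k\rho_k^2<\infty. \tag{3}$$

They showed that the cluster points with the least value of $F$ are stationary. To obtain stationarity of *all* cluster points and convergence of $F(x^k)$, they assumed that $F^*$ contains no interval. We call this the Sard condition. By Whitney's example [21], it can fail for $C^1$ functions.

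Conditions of this type are also imposed by Majewski, Miasojedow and Moulines [14], Davis, Drusvyatskiy, Kakade and Lee [7], and Ruszczyński [19]. They can be verified under additional structure; see [7], Bolte, Le and Pauwels [2], and, for piecewise smooth problems, Traoré [20]. Without them, Bolte, Pauwels and Ríos-Zertuche [3] and the authors of [2] obtain stationarity of the so-called essential cluster points. Ríos-Zertuche [18] showed that the other cluster points need not be stationary for a path-differentiable function.

No Sard condition is needed for objectives with Lipschitz gradient (Bertsekas and Tsitsiklis [1]) or for weakly convex objectives (Davis and Drusvyatskiy [6], Li and Milzarek [13]). Nor is it needed in descent methods with exact values, line searches and bundles, such as that of Mifflin [15]. For the deterministic subgradient method, point convergence (Lai and Song [12]) and rates (Chzhen and Schechtman [4]) have been obtained under definability assumptions.

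We prove three results. In the first two, $F$ and $\psi$ are arbitrary generalized differentiable functions, $X$ is compact and regular, and the gradient estimates are bounded and unbiased.

1. **Every problem, feedback steps (Theorem 5.1).** Suppose each iteration supplies one unbiased sample of $F(x^k)$ with bounded second moment. An explicit step-size rule gives almost sure convergence of $F(x^k)$ and stationarity of all cluster points. The iteration of [9] is unchanged, and no step is rejected or repeated.

2. **Generic problems, prescribed steps (Theorem 6.2).** For all $h$ in a residual set of $C^1$ functions, the method for $F+h$ converges almost surely to a single stationary point under any steps (3). This rests on a generic Sard theorem for generalized differentiable functions.

3. **Not every problem with prescribed steps (Theorem 6.1).** For each positive sequence (3), there is a noise-free $C^1$ problem in $\mathbb R^4$ with a nonstationary cluster point.

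Section 2 gives an example from insurance, and Section 3 fixes the assumptions. Section 4 establishes tests for stationarity along a deterministic trajectory. Sections 5 and 6 contain the three theorems. Section 7 discusses their limits.

## 2 Insurance risk control

Consider a version of the two-epoch model in [9]. An insurer chooses capital $x_1$, premium income $x_2$ and a retention level $x_3$, and then faces a claim $\theta\ge0$. With a $C^1$ cost $c$ and a risk weight $r>0$, the loss is

$$f(x,\theta)=c(x)+r\max\{0,\ \min(\theta,x_3)-x_1-x_2\}.$$

Its expectation is generalized differentiable [16]. One simulated claim gives the stochastic generalized gradient

$$\nabla c(x)+r\,\mathbf 1\{\min(\theta,x_3)>x_1+x_2\}\,\big(-1,-1,\mathbf 1\{\theta>x_3\}\big).$$

The Sard condition is not automatic even here. In the region $x_3<x_1+x_2$ we have $F=c$, and $c$ may be a function of Whitney's type.

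The same simulated claim also gives the number $f(x,\theta)$. This number is the only additional information used in Section 5.

## 3 Generalized differentiable functions

**Definition 3.1** (Norkin [17]). *A function $P:\mathbb R^n\to\mathbb R$ is generalized differentiable (GD) if there is an upper semicontinuous mapping $\overline\partial P$, with nonempty convex compact values, such that for every $x$*

$$\sup_{g\in\overline\partial P(y)}|P(y)-P(x)-\langle g,y-x\rangle|=o(\|y-x\|)\quad\text{as } y\to x. \tag{4}$$

We use the following facts from [16], [17], collected in [9, Section 3].

- A GD function is locally Lipschitz, and its Clarke subdifferential is contained in $\overline\partial P$.
- A $C^1$ function is GD, with its gradient as subdifferential.
- Finite sums are GD, with the sum of the subdifferentials.
- Finite maxima are GD, with the convex hull of the subdifferentials of the active functions.

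Throughout, $F$ and $\psi$ are GD, and $X$ is nonempty, compact and *regular*. Regularity means that at least one of the following holds:

- (R1) $0\notin\overline\partial\psi(x)$ whenever $\psi(x)=0$;
- (R2) $\operatorname{dist}(x,X)\le\kappa\max(\psi(x),0)$ on a neighbourhood of $X$, for some $\kappa$.

Condition (R1) is the assumption of [9]. Condition (R2) also allows sets without interior. We write $L>0$ for a Lipschitz constant of $F$ on $X$, and $\Pi_X(v)$ for the set of points of $X$ nearest to $v$.

Put $N_X(x)=\{\lambda d\mid \lambda\ge0,\ d\in\overline\partial\psi(x)\}$ if $\psi(x)=0$, and $N_X(x)=\{0\}$ if $\psi(x)<0$. The stationary set is

$$X^*=\{x\in X\mid 0\in\overline\partial F(x)+N_X(x)\}.$$

For integers $\Lambda\ge1$ define

$$P_\Lambda=F+\Lambda\max(\psi,0),\qquad Z_\Lambda=\{x\in X\mid 0\in\overline\partial P_\Lambda(x)\}.$$

Where $\psi=0$ we have $\overline\partial P_\Lambda=\overline\partial F+[0,\Lambda]\,\overline\partial\psi$. Hence $X^*=\bigcup_\Lambda Z_\Lambda$.

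**Lemma 3.1.** *There is a constant $\kappa$ such that, if $z\in\Pi_X(v)$ and $v\ne z$, then $\psi(z)=0$ and $v-z=\lambda d$ with $d\in\overline\partial\psi(z)$ and $0<\lambda\le\kappa\|v-z\|$.*

**Proof.** The point $z$ is not interior to $X$, so $\psi(z)=0$.

Under (R1), the multiplier rule [5, Theorem 6.1.1] gives $\lambda_0(v-z)=\lambda d$ with $d\in\overline\partial\psi(z)$ and nonnegative multipliers, not both zero. By compactness, $\|d\|\ge\mu>0$ with $\mu$ independent of $z$. Thus we may take $\lambda_0=1$ and $\kappa=1/\mu$.

Under (R2), for $x$ near $z$,

$$\|z-v\|\le\|x-v\|+\operatorname{dist}(x,X)\le\|x-v\|+\kappa\max(\psi(x),0).$$

So $z$ is a local minimizer of the last expression. Clarke's optimality condition gives $(v-z)/\|v-z\|\in[0,\kappa]\,\overline\partial\psi(z)$. □

## 4 Deterministic generalized gradient method with errors

Fix an integer $m\ge1$ and integers $0\le r_k\le k$ with $n_k=k-r_k+1\le m$. Consider sequences satisfying

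$$x^0\in X,\qquad x^{k+1}\in\Pi_X(x^k-\rho_ks^k), \tag{5}$$

$$s^k=\overline g^k+w^k,\qquad \overline g^k=\frac1{n_k}\sum_{i=r_k}^k g^i,\qquad g^i\in\overline\partial F(x^i), \tag{6}$$

$$\|s^k\|\le C,\quad \|g^k\|\le C,\quad 0<\rho_k\to0,\quad \sum_k\rho_kw^k\ \text{converges}. \tag{7}$$

Here $C>0$. Fix an integer $\Lambda\ge\kappa C$ and put

$$t_k=\sum_{i<k}\rho_i,\qquad e^k=\sum_{i\ge k}\rho_iw^i,\qquad \delta_k=\|e^k\|+\sum_{i=r_k}^k\rho_i .$$

Then $\delta_k\to0$.

**Theorem 4.1.** *Let (5)–(7) hold.*

*(a) Let $\sum\rho_k=\infty$ and let a subsequence $x^{k_s}$ converge to $y$. If, for some $T^*>0$,*

$$\liminf_{s\to\infty}\ \min\{F(x^k)\mid 0\le t_k-t_{k_s}\le T^*\}\ge F(y),$$

*then $y\in Z_\Lambda$. In particular, if $F(x^k)$ converges, all cluster points lie in $Z_\Lambda$.*

*(b) Let $T_k=\sum_{i\ge k}\rho_i<\infty$. Then $x^k$ has a limit $y$. If*

$$\delta_k=o(T_k),\qquad F(x^k)\le F(y)+o(T_k), \tag{8}$$

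*then $y\in Z_\Lambda$.*

*(c) If $\sum\rho_k=\infty$ and $F^*$ contains no interval, then $F(x^k)$ converges.*

**Remark 4.1.** Parts (a) and (c) are essentially due to Ermoliev and Norkin [9], and we include short proofs. Part (b) is the new ingredient. It says that summable steps cannot stop the method at a nonstationary point without a visible decrease of $F$ on the way.

Write

$$x^{k+1}=x^k-\rho_k(s^k+q^k),\qquad p^k=\overline g^k+q^k.$$

Since $x^k\in X$, the nearest point property gives $\|q^k\|\le\|s^k\|\le C$. Therefore

$$\|x^{k+1}-x^k\|\le2C\rho_k,\qquad \|p^k\|\le 2C. \tag{9}$$

For a fixed $y\in X$ put $u^k=x^k-e^k-y$. Then

$$u^{k+1}=u^k-\rho_kp^k,\qquad \|u^{k+1}\|^2=\|u^k\|^2-2\rho_k\langle p^k,u^k\rangle+\rho_k^2\|p^k\|^2. \tag{10}$$

**Lemma 4.1.** *Let $B=2C(1+2C+L)$. For every $y\in X$ and $\epsilon>0$ there is $R_0>0$ such that $\|x^k-y\|+2C\delta_k\le R\le R_0$ implies*

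$$\operatorname{dist}\big(p^k,\overline\partial P_\Lambda(y)\big)\le\epsilon,\qquad |\langle p^k,u^k\rangle-F(x^k)+F(y)|\le\epsilon R+B\delta_k. \tag{11}$$

**Proof.** By (9), the points $x^i$ with $r_k\le i\le k+1$ lie within $2C\delta_k$ of $x^k$, and hence within $R$ of $y$.

If $q^k\neq0$, Lemma 3.1 gives $\psi(x^{k+1})=0$ and $q^k\in[0,\Lambda]\,\overline\partial\psi(x^{k+1})$. For small $R_0$ this is possible only if $\psi(y)=0$. The first inequality now follows from upper semicontinuity and convexity of the subdifferentials.

Apply (4) to $F$ and $\psi$ at $y$. As $R\to0$, uniformly in the indices concerned,

$$\langle g^i,x^i-y\rangle=F(x^i)-F(y)+o(R),\qquad \langle q^k,x^{k+1}-y\rangle=o(R).$$

Average the first relation over $r_k\le i\le k$ and add the second. Each vector $x^i-y$ differs from $u^k$ by at most $(1+2C)\delta_k$. Each value $F(x^i)$ differs from $F(x^k)$ by at most $2CL\delta_k$. This gives the second inequality. □

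**Proof of Theorem 4.1.**

$1^0$. For (a), fix $\epsilon>0$ and choose $T\in(0,T^*]$ with $3CT\le R_0$. Let $l_s$ be the largest index with $t_{l_s}-t_{k_s}\le T$. Then $t_{l_s}-t_{k_s}\to T$.

For large $s$, Lemma 4.1 applies with $R=3CT$ to all $k\in[k_s,l_s]$. It gives $\langle p^k,u^k\rangle\ge-3CT\epsilon-o(1)$, uniformly in these $k$. Since $u^{k_s}\to0$ and $\rho_k\to0$, summing (10) yields

$$\|u^{l_s}\|^2\le6C\epsilon T^2+o(1).$$

The vector $(u^{k_s}-u^{l_s})/(t_{l_s}-t_{k_s})$ is a convex combination of the $p^k$. It therefore lies within $\epsilon$ of the convex set $\overline\partial P_\Lambda(y)$. Hence

$$\operatorname{dist}\big(0,\overline\partial P_\Lambda(y)\big)\le\epsilon+\sqrt{6C\epsilon}.$$

Let $\epsilon\to0$.

$2^0$. For (b), (9) gives a limit $y$ with $\|x^k-y\|\le2CT_k$. Fix $\epsilon>0$. By (8), Lemma 4.1 applies for large $k$ with $R=3CT_k$, and gives $\langle p^k,u^k\rangle\le4C\epsilon T_k$.

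Now sum (10) from $k$ to infinity. The terms $\rho_i^2\|p^i\|^2$ have the favourable sign, and $u^i\to0$. Thus

$$\|u^k\|^2\le2\sum_{i\ge k}\rho_i\langle p^i,u^i\rangle\le8C\epsilon T_k^2 .$$

The vector $u^k/T_k=\sum_{i\ge k}(\rho_i/T_k)p^i$ lies within $\epsilon$ of $\overline\partial P_\Lambda(y)$. So $\operatorname{dist}(0,\overline\partial P_\Lambda(y))\le\epsilon+\sqrt{8C\epsilon}$. Again let $\epsilon\to0$.

$3^0$. For (c), suppose that $\liminf F(x^k)<c<c'<\limsup F(x^k)$. There are indices $k_s<l_s$, with $k_s\to\infty$, such that

$$F(x^{k_s})\le c<F(x^k)\quad(k_s<k\le l_s),\qquad F(x^{l_s})\ge c'.$$

By (9), $F(x^{k_s})\to c$ and $t_{l_s}-t_{k_s}\ge(c'-c)/(2CL)$. Part (a), applied to a convergent subsequence of $x^{k_s}$, gives $c\in F^*$. Thus $F^*$ contains every number between the lower and upper limits, a contradiction. □

## 5 Stochastic generalized gradient method with feedback step sizes

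The iteration is that of [9], with deterministic $r_k$ as in Section 4:

$$x^0\in X,\qquad x^{k+1}\in\Pi_X(x^k-\rho_ks^k),\qquad s^k=\frac1{n_k}\sum_{i=r_k}^k\xi^i. \tag{12}$$

Let $\{\mathcal F_k\}$ be a filtration to which $x^k$ is adapted. At iteration $k$ we observe an $\mathcal F_{k+1}$-measurable vector $\xi^k$ and number $f_k$ such that

$$g^k=\mathbf E\{\xi^k\mid\mathcal F_k\}\in\overline\partial F(x^k),\qquad\|\xi^k\|\le C, \tag{13}$$

$$\mathbf E\{f_k\mid\mathcal F_k\}=F(x^k),\qquad\mathbf E\{f_k^2\mid\mathcal F_k\}\le C^2. \tag{14}$$

The observations $\xi^k$ and $f_k$ may depend on each other.

The iterations are grouped into cycles $j=0,1,\dots$. Cycle $j$ has a starting index $k_j$, an integer counter $N_j$ and a reference level $\ell_j$. Take $k_0=0$, $N_0=1$ and any real $\ell_0$. Put

$$k_{j+1}=k_j+N_j^4,\qquad \rho_k=N_j^{-5}\quad(k_j\le k<k_{j+1}). \tag{15}$$

The steps of the cycle add up to $\tau_j=1/N_j$. At its end, compute the mean observed value

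$$v_j=N_j^{-4}\sum_{k=k_j}^{k_{j+1}-1}f_k$$

and update:

$$(N_{j+1},\ \ell_{j+1})=\begin{cases}\big(N_j+1,\ \ (1-\tau_j)\ell_j+\tau_jv_j\big), & v_j\le\ell_j,\\[3pt] \big(2N_j,\ \ v_j+\sqrt{\tau_j}\big), & v_j>\ell_j.\end{cases} \tag{16}$$

We call the second case an *alarm*. Always $N_j+1\le N_{j+1}\le2N_j$. Hence $N_j\ge j+1$ and $k_{j+1}\le N_j^5$, so $\rho_k\le1/(k+1)$. In the absence of alarms, $\rho_k\sim1/(5k)$.

**Remark 5.1.** Advancing a step-size counter in response to observations goes back to Kesten [11]. Reducing the step when averaged performance stops improving is an old practical device; see the volume edited by Ermoliev and Wets [10]. The averaged reference level resembles that in the nonmonotone line search of Zhang and Hager [22]. For our proof it matters that the level relaxes at the rate $\tau_j$, and that the steps are allowed to become summable.

**Theorem 5.1.** *Let $F,\psi$ be GD, let $X$ be compact and regular, and let (13), (14) hold. Generate $x^k$ by (12), (15), (16). Then, almost surely:*

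*(i) $F(x^k)$ converges to an element of $F^*$;*

*(ii) the cluster points of $x^k$ form a connected subset of $X^*$;*

*(iii) either the realized steps satisfy (3), or $x^k$ converges to a single point of $X^*$.*

No assumption is made on $F^*$, and the rule involves no constants of the problem. We first control the random errors. Define $w^k$ by (6) and $\delta_k$ as in Section 4.

**Lemma 5.1.** *Let $A=1+2CL$. Almost surely, (7) holds and, for all large $j$,*

$$|v_j-F(x^k)|\le A\tau_j\quad(k_j\le k\le k_{j+1}),\qquad \delta_k\le9\tau_j\quad(k_j\le k<k_{j+1}). \tag{17}$$

**Proof.** Each $k_j$ is a stopping time, and $N_j$ is $\mathcal F_{k_j}$-measurable. Chebyshev's inequality gives

$$\mathbf P\Big\{\Big|N_j^{-4}\sum_{k=k_j}^{k_{j+1}-1}(f_k-F(x^k))\Big|>\tau_j\ \Big|\ \mathcal F_{k_j}\Big\}\le\frac{C^2}{N_j^2}\le\frac{C^2}{(j+1)^2}.$$

Inequality (9) uses only boundedness and the nearest point property. It shows that $F(x^k)$ varies by at most $2CL\tau_j$ for $k_j\le k\le k_{j+1}$. The first estimate in (17) follows from the Borel–Cantelli lemma.

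Put $\zeta^i=\xi^i-g^i$ and $a_i=\sum_{k:\,r_k\le i\le k}1/n_k$. The $a_i$ are deterministic and at most $m$. The sums

$$\sum_{k=k_j}^l w^k\qquad\text{and}\qquad\sum_{i=k_j}^l a_i\zeta^i$$

differ only in the coefficients of those $\zeta^i$ with $k_j-m<i<k_j$ or $l-m<i\le l$. Their difference therefore has norm at most $4Cm^2$. Doob's inequality gives

$$\mathbf P\Big\{\max_{k_j\le l<k_{j+1}}\Big\|\sum_{i=k_j}^l a_i\zeta^i\Big\|>N_j^3\ \Big|\ \mathcal F_{k_j}\Big\}\le\frac{m^2C^2}{(j+1)^2}.$$

So, almost surely and for large $j$, every partial sum of $\rho_kw^k$ taken from the start of cycle $j$ and within that cycle has norm at most $2N_j^{-2}$.

The $N_j$ are distinct integers. Hence $\sum\rho_kw^k$ converges, and for $k$ in cycle $j$,

$$\|e^k\|\le4N_j^{-2}+2\sum_{N>N_j}N^{-2}\le6\tau_j .$$

Once the cycles are longer than $m$, we also have $\sum_{i=r_k}^k\rho_i\le\tau_{j-1}+\tau_j\le3\tau_j$. □

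**Proof of Theorem 5.1.** Fix a realization for which Lemma 5.1 holds. The estimates below are for large $j$.

$1^0$. *The reference level converges.* Applying (17) at $k=k_{j+1}$ gives

$$|v_{j+1}-v_j|\le2A\tau_j. \tag{18}$$

Both cases of (16) give $\ell_{j+1}\ge v_j$. Thus $\ell_j$ is bounded below, and the gap $\Delta_j=\ell_j-v_j$ satisfies

$$\Delta_j\ge v_{j-1}-v_j\ge-4A\tau_j .$$

The level rises only at an alarm, where

$$0<\ell_{j+1}-\ell_j=\sqrt{\tau_j}-\Delta_j\le\sqrt{\tau_j}+4A\tau_j .$$

At the $i$-th alarm, $\tau_j\le2^{1-i}$, so the rises are summable. Consequently $\ell_j$ has a finite limit $\ell_\infty$, and its decreases $\tau_j\Delta_j$ are summable too. Since $|\Delta_j|\le4A\tau_j$ at alarms,

$$\sum_j\tau_j|\Delta_j|<\infty. \tag{19}$$

$2^0$. *The case $\sum\tau_j=\infty$.* We know that $\limsup v_j\le\ell_\infty$. Suppose that $v_j<\ell_\infty-3\epsilon$ for some $\epsilon>0$ and infinitely many $j$.

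Take a large such $j$, and consider the indices $i\ge j$ with $\tau_j+\dots+\tau_{i-1}\le\epsilon/(2A)$. By (18) and $\ell_i\to\ell_\infty$, they satisfy $\Delta_i>\epsilon$. Their $\tau_i$ add up to more than $\epsilon/(2A)$. So arbitrarily late tails of (19) exceed $\epsilon^2/(2A)$, which is impossible.

Hence $v_j\to\ell_\infty$, and (17) gives $F(x^k)\to\ell_\infty$. By Theorem 4.1(a), all cluster points lie in $Z_\Lambda$. The steps satisfy (3), because $\rho_k\le1/(k+1)$.

$3^0$. *The case $\sum\tau_j<\infty$: alarms become rare.* Now $x^k$ converges to some $y$, and $v_j\to F(y)$. There are infinitely many alarms, since otherwise $\sum\tau_j$ would have a harmonic tail. At alarms $|\Delta_j|\le4A\tau_j$. Therefore

$$\ell_\infty=F(y),\qquad\Delta_j\to0.$$

Fix an integer $p\ge1$, and suppose that a late cycle $j$ ends in an alarm. We may assume $|\Delta_i|\le1$ for all $i\ge j$. Then, for $j<i\le j+p$,

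$$\ell_i\ge v_j+\sqrt{\tau_j}-p\tau_j,\qquad v_i\le v_j+2Ap\tau_j .$$

Since $\sqrt{\tau_j}>(2A+1)p\tau_j$ for large $j$, none of these $p$ cycles ends in an alarm.

Thus any $p$ consecutive late cycles contain at most one alarm. For all large $j$ it follows that $N_{j+i}\le2(N_j+p)\le4N_j$ when $1\le i\le p$. Hence $S_j=\sum_{i>j}\tau_i\ge p\tau_j/4$. As $p$ is arbitrary,

$$\tau_j=o(S_j). \tag{20}$$

$4^0$. *The case $\sum\tau_j<\infty$: the limit is stationary.* Let $k$ belong to cycle $j$. Then $T_k\ge S_j$, so (17) and (20) give $\delta_k=o(T_k)$. Moreover,

$$F(x^k)\le\ell_{j+1}+A\tau_j\le\ell_\infty+\sum_{i>j}\tau_i|\Delta_i|+A\tau_j=F(y)+o(T_k).$$

This verifies (8). By Theorem 4.1(b), $y\in Z_\Lambda$.

$5^0$. In both cases the sequence is bounded and $x^{k+1}-x^k\to0$, so its cluster set is connected. The limit of $F(x^k)$ is the value at a stationary cluster point, and so belongs to $F^*$. □

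## 6 Stochastic generalized gradient method with prescribed step sizes

Rule (15), (16) departs from (3) in two respects: it looks at values, and it may produce summable steps. We first show that both departures are necessary within a natural class of rules.

By a *vanishing rule* we mean a deterministic rule, defined for all histories, that computes $\rho_k$ from $x^0,\dots,x^k$ and from the values and gradients observed before iteration $k$. We require $0<\rho_k\le\overline\rho_k$ for a fixed sequence $\overline\rho_k\to0$. Rule (15), (16) is of this kind. So is every prescribed positive sequence satisfying (3).

**Theorem 6.1.** *Suppose that a vanishing rule either ignores the values or gives $\sum\rho_k=\infty$ on every history. Then there are $F\in C^1(\mathbb R^4)$, a ball $X$ and $x^0\in X$ such that method (12), with $m=1$ and exact observations, has a cluster point outside $X^*$. Under the second hypothesis, $F$ can be chosen so that, in addition, $F(x^k)$ has no limit.*

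The use of a Whitney arc together with small corrections at the iterates comes from Ríos-Zertuche [18]. His function is nonsmooth, and his steps are constructed together with it.

**Proof.**

$1^0$. Whitney [21] constructed $W\in C^1(\mathbb R^2)$ and an arc $\Gamma$ on which $\nabla W=0$ but $W$ is not constant. Normalize so that $W(a)=0$ and $W(b)=1$ for some $a,b\in\Gamma$. Put

$$F_0(z,\alpha)=-W(z)\cos\alpha,\qquad K=(\Gamma\times\{0,\pi\})\cup(\{a\}\times[0,\pi]).$$

The set $K$ is connected, $\nabla F_0=0$ on $K$, and $\nabla F_0(b,\alpha)=(0,\sin\alpha)$. Let $U_j$ be the component containing $K$ of the open set

$$\{\|\nabla F_0\|<1/j\}\cap\{\operatorname{dist}(\cdot,K)<1\}.$$

$2^0$. We construct points $x^k=(z^k,\alpha_k,\sigma_k)$, where $\sigma_k=1/(1+t_k)$. Regard $F_0$ as a function on $\mathbb R^4$. After the rule announces $\rho_k$, we choose $x^{k+1}$. We then report the value $F_0(x^k)$ and the gradient $g^k=(x^k-x^{k+1})/\rho_k$.

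The pair $(z^k,\alpha_k)$ stays at $(b,0)$ until all remaining $\overline\rho_k$ are at most $1$. It then performs rounds $j=1,2,\dots$, each with two phases.

- *Travel.* Follow a polygonal line in $U_j$ to a point $(b,\alpha)$ with $2<\alpha<\pi$. Each move has length $\rho_k/j$, or less if it ends at a vertex.
- *Descent.* Keep $z^k=b$ and put $\alpha_{k+1}=\alpha_k-\rho_k\sin\alpha_k$, until $\alpha_k<1$ and $(b,\alpha_k)\in U_{j+1}$.

All points lie in a fixed compact set. Take a ball $X$ containing this set in its interior.

$3^0$. Suppose that $H\in C^1(\mathbb R^4)$ and $\epsilon^k=g^k-\nabla H(x^k)\to0$. Let $\chi$ be smooth, supported in the unit ball and equal to $1$ near the origin. The $\sigma_k$ decrease strictly to a limit $\sigma_\infty$. Choose $\beta_k\in(0,1)$ so that the intervals $[\sigma_k-\beta_k,\sigma_k+\beta_k]$ are disjoint and lie above $\sigma_\infty$. Put

$$F(x)=H(x)+\sum_k\chi\Big(\frac{x-x^k}{\beta_k}\Big)\langle\epsilon^k,x-x^k\rangle .$$

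The summands have disjoint supports and $C^1$ norms $O(\|\epsilon^k\|)$, so the series converges in $C^1$. We have $F(x^k)=H(x^k)$ and $\nabla F(x^k)=g^k$. Also $\nabla F=\nabla H$ on the hyperplane $\sigma=\sigma_\infty$, which contains all cluster points.

$4^0$. If $\sum\rho_k=\infty$, every round is completed. During round $j$,

$$\|g^k-\nabla F_0(x^k)\|\le2/j+\sigma_k^2,$$

and the right side tends to zero. Take $H=F_0$. All reports are then correct for $F$. The values $F(x^k)$ oscillate, and $(b,\pi/2,0)$ is a cluster point with nonzero gradient.

If $\sum\rho_k<\infty$, the rule must be one that ignores values. The steps of each completed round add up to at least $1$. So the motion eventually remains on one edge or in one descent phase. Hence $g^k$ has a limit $g^\infty$, whose last coordinate is $\sigma_\infty^2>0$. Take $H(x)=\langle g^\infty,x\rangle$. The reported gradients are correct for $F$, so the rule produces the same steps. The limit of $x^k$ is not stationary. □

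Such examples are exceptional in the sense of category. Let $\mathcal C$ be the Banach space of $C^1$ functions on $\mathbb R^n$ with finite norm

$$\|h\|=\max\{\sup|h|,\ \sup\|\nabla h\|\}.$$

A subset is *residual* if it contains a countable intersection of open dense sets. By Baire's theorem, residual sets are dense.

**Theorem 6.2.** *Let $F,\psi$ be GD and let $X$ be compact and regular. There is a residual set $\mathcal R\subset\mathcal C$ such that, for each $h\in\mathcal R$, the problem with objective $F+h$ and subdifferential $\overline\partial F+\nabla h$ has the following properties.*

*(i) Its stationary values contain no interval.*

*(ii) For any estimates satisfying (13) for this problem, and any prescribed positive steps satisfying (3), the sequence (12) converges almost surely to a single stationary point. The same holds for rule (15), (16) if (14) holds for this problem.*

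**Remark 6.1.** The limit $x$ satisfies $\operatorname{dist}(0,\overline\partial F(x)+N_X(x))\le\|h\|$, and $\|h\|$ can be arbitrarily small. Generic results for semialgebraic problems, such as those of Drusvyatskiy, Ioffe and Lewis [8], rely on stratification. Here expansion (4) takes its place, within the induction on dimension that is customary in general position arguments.

Call $M\subset\mathbb R^n$ *round* if it is an affine subspace or a sphere in an affine subspace. Dimension zero is allowed. The intersection of a round set $M$ with a set

$$\{y\mid\alpha\|y\|^2+\langle b,y\rangle+\beta=0\}$$

is empty, equal to $M$, or round of smaller dimension. For a sphere, this is seen by subtracting a multiple of its equation.

Let $\pi_y$ be the orthogonal projector onto the tangent space of $M$ at $y$. Call $y\in M$ an *$M$-critical point* of a GD function $P$ if $0\in\pi_y\overline\partial P(y)$. Such a point is also $M'$-critical for every round $M'\subset M$ that contains it.

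Say that $R\in(0,1]$ is an *$\epsilon$-radius* at $x\in M$ if, for all $y\in M$ with $\|y-x\|\le R$ and all $g\in\overline\partial P(y)$,

$$|P(y)-P(x)-\langle\pi_yg,y-x\rangle|\le\epsilon\|y-x\|,\qquad \|\pi_y(y-x)\|^2\ge\tfrac12\|y-x\|^2. \tag{21}$$

The normal component of $y-x$ is $O(\|y-x\|^2)$. Hence, by (4), every sufficiently small $R$ is an $\epsilon$-radius.

**Lemma 6.1.** *Let $P$ be GD, $M$ round, $K\subset M$ compact and $c\in\mathbb R$. The set of $h\in\mathcal C$ for which $P+h$ has no $M$-critical point in $K$ with value $c$ is open and dense.*

**Proof.** Openness follows from compactness and upper semicontinuity. Since $P$ may be replaced by $P+h_0$, density amounts to finding arbitrarily small suitable $h$. We use induction on $\dim M$. In dimension zero, $M$ is finite and a small constant suffices.

$1^0$. Fix $\eta>0$. We may assume that $K\cap\{P=c\}$ is nonempty. Cover it by finitely many open balls $B_i$ with distinct centres $x_i\in K\cap\{P=c\}$ and $(\eta/2)$-radii $R_i$. Put

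$$\phi_i(y)=R_i-\|y-x_i\|^2/R_i,\qquad\phi=\max\{0,\max_i\phi_i\},\qquad Q=P+\eta\phi .$$

Then $Q$ is GD, $0\le\phi\le1$, and $\phi$ is $2$-Lipschitz.

For $i\ne j$, the functions $\phi_i$ and $\phi_j$ have different unique maximizers on $M$. So $M_{ij}=M\cap\{\phi_i=\phi_j\}$ is empty or round of smaller dimension. Apply the induction hypothesis to $Q$ on these finitely many sets. It gives an arbitrarily small $h$ such that $Q+h$ has no $M$-critical point with value $c$ in any $K\cap M_{ij}$.

$2^0$. Let $y\in K$ be an $M$-critical point of $Q+h$ outside all the $M_{ij}$. We show that its value is not $c$ when $h$ is small.

If $\phi(y)=0$, then $y$ lies in the compact set $K\setminus\bigcup B_i$. There $|P-c|$ has a positive lower bound, which proves the claim.

Otherwise exactly one $\phi_i$ is active at $y$, and $y\in B_i$. For some $g\in\overline\partial P(y)$,

$$\pi_yg=\frac{2\eta}{R_i}\pi_y(y-x_i)-\pi_y\nabla h(y).$$

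Substituting this into (21) gives

$$P(y)-c\ge\frac{\eta\|y-x_i\|^2}{R_i}-\frac{\eta R_i}{2}-\|h\|.$$

Adding $\eta\phi_i(y)+h(y)$, we obtain

$$Q(y)+h(y)-c\ge\eta R_i/2-2\|h\|.$$

This is positive if $\|h\|<\eta\min_iR_i/4$.

$3^0$. Fix such an $h$, and let $\phi^\delta$ be a mollification of $\phi$ with radius $\delta$. Then $\phi^\delta\to\phi$ uniformly. If $y_\delta\to y$ as $\delta\to0$, every cluster point of $\nabla\phi^\delta(y_\delta)$ lies in $\overline\partial\phi(y)$, by upper semicontinuity and convexity.

Thus $M$-critical points of $P+\eta\phi^\delta+h$ in $K$ with value $c$ could accumulate only at such a point of $Q+h$. There is none. So $\eta\phi^\delta+h$ is suitable for small $\delta$, and its norm is at most $3\eta$. □

**Lemma 6.2.** *Let $P$ be GD, $M$ round and $K\subset M$ compact. For a residual set of $h\in\mathcal C$, the $M$-critical points of $P+h$ in $K$ form a totally disconnected set.*

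**Proof.** We use induction on $\dim M$, dimension zero being trivial. For $\gamma>0$, let $\mathcal V_\gamma$ consist of those $h$ for which all connected subsets of this critical set have diameter less than $\gamma$.

The complement of $\mathcal V_\gamma$ is closed. Indeed, for a convergent sequence of perturbations, a Hausdorff limit of critical continua of diameter at least $\gamma$ is a critical continuum of diameter at least $\gamma$. As in Lemma 6.1, it remains to find arbitrarily small elements of $\mathcal V_\gamma$.

$1^0$. Fix $\epsilon>0$. Cover $K$ by finitely many open balls $B_i$ with centres $x_i\in K$ and $\epsilon$-radii $R_i<\gamma/2$.

By decreasing the radii slightly, one at a time, we keep the cover and arrange that no point of $\mathbb R^n$ lies on more than $n$ boundary spheres. To do so, choose each new sphere so that it contains no positive-dimensional intersection of earlier spheres and misses every zero-dimensional one. This excludes only finitely many radii, and each additional sphere then lowers the dimension of an intersection.

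By compactness, sufficiently thin shells around the spheres also overlap at most $n$ times. Fix such shells. The sets $S_i=M\cap\partial B_i$ are empty or round of dimension less than $\dim M$.

$2^0$. We remove the $M$-critical points from the sets $K\cap S_i$ one at a time. Suppose that $P+h$ has none on $K\cap S_j$ for $j<i$. This is an open condition on $h$. By the induction hypothesis, an arbitrarily small change of $h$ makes the compact set $Y$ of $S_i$-critical points in $K\cap S_i$ totally disconnected.

For $y\in S_i$ put $\nu(y)=(y-x_i)/R_i$ and

$$I(y)=\big\{a\in\mathbb R\mid 0\in\pi_y\big(\overline\partial P(y)+\nabla h(y)+a\nu(y)\big)\big\}.$$

This mapping has a closed graph. Since $\nu(y)$ is normal to $S_i$, the set $I(y)$ is empty for $y\in(K\cap S_i)\setminus Y$.

If $a,a'\in I(y)$, then $(a-a')\pi_y\nu(y)=\pi_y(g'-g)$ for some $g,g'\in\overline\partial P(y)$. Take the inner product with $\nu(y)$ and use (21). This gives $|a-a'|\le4\epsilon$.

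For each $y\in Y$ we can therefore choose $a_y\in\{0,3\epsilon,-3\epsilon\}$ outside $I(y)$, taking $a_y=0$ whenever possible. The same number stays outside $I(y')$ for all $y'\in S_i$ in an open neighbourhood $V_y$ of $y$. If $a_y\ne0$, then $y$ is $M$-critical, so we can choose $V_y$ disjoint from the earlier sets $S_j$.

Since $Y$ is compact and totally disconnected, it splits into finitely many disjoint compact pieces, each contained in some $V_y$. Smooth cutoffs with disjoint supports then give a smooth compactly supported function $a(\cdot)$ such that

- $|a|\le3\epsilon$ everywhere;
- $a=0$ near $S_j$ for $j<i$;
- $a(y)\notin I(y)$ for all $y\in K\cap S_i$.

Take a smooth function $\omega$ supported in $[-1,1]$, with $\omega(0)=0$, $\omega'(0)=1$ and $|\omega'|\le1$. Put

$$h_i(y)=a(y)\,\sigma\,\omega\big((\|y-x_i\|-R_i)/\sigma\big).$$

For small $\sigma>0$, this function is supported in the $i$-th shell and $\|h_i\|\le4\epsilon$. On $S_i$ its gradient is $a(y)\nu(y)$. Hence $P+h+h_i$ has no $M$-critical point on $K\cap S_j$ for $j\le i$.

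$3^0$. Start from $h=0$, and keep the total norm of the arbitrarily small changes below $\epsilon$. By the bound on overlaps, the final perturbation has norm at most $(4n+1)\epsilon$.

A connected set of $M$-critical points in $K$ now misses every $\partial B_i$. It meets some $B_i$, and so lies inside that ball. Its diameter is less than $\gamma$. Thus $\mathcal V_\gamma$ is open and dense. Intersect these sets over $\gamma=1,1/2,1/3,\dots$. □

**Proof of Theorem 6.2.** Apply Lemmas 6.1 and 6.2 with $M=\mathbb R^n$, $K=X$ and $P=P_\Lambda$, for all integers $\Lambda\ge1$ and all rational $c$. Let $\mathcal R$ be the intersection of the resulting countably many sets.

For $h\in\mathcal R$, no rational number is a stationary value of the perturbed problem. This proves (i). Moreover, each set $Z_\Lambda$ of that problem is totally disconnected.

Under (3) and (13), the series $\sum\rho_kw^k$ is the sum of the $m$ series

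$$\sum_{k:\,n_k>l}\frac{\rho_k}{n_k}\big(\xi^{k-l}-g^{k-l}\big),\qquad l=0,\dots,m-1.$$

The partial sums of each form an $L^2$-bounded martingale, so (7) holds almost surely. By Theorem 4.1(c), the values converge. By Theorem 4.1(a), all cluster points lie in one set $Z_\Lambda$. For rule (15), (16), the same inclusion was obtained in the proof of Theorem 5.1.

The cluster set is connected and $Z_\Lambda$ is totally disconnected. Hence there is exactly one cluster point. □

## 7 Concluding remarks

Theorem 6.1 shows that the Sard condition cannot simply be deleted from the theorem of Ermoliev and Norkin. Theorem 5.1 removes it for their whole class of problems, at the price of observing sampled values and letting them control the steps. Theorem 6.2 keeps their steps and observations and obtains convergence to a single point, at the price of a generic $C^1$ perturbation.

Both positive results use the pointwise expansion (4), and we do not claim them for the larger class of path-differentiable functions. Theorem 5.1 gives no rate, and it does not assert point convergence when the realized steps have a divergent sum. The exponents in (15), (16) were chosen for a short proof and have not been tuned for computation. The residual set in Theorem 6.2 depends on the problem, and the proof gives no procedure for finding one of its elements from samples.
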